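# A Speed Limit for Fair Child Adoptions When Homes Can Overstate and Decline

Claude

*Autonomous unpublished manuscript*

*We study how quickly a deterministic adoption mechanism can place children if it is weakly fair, strategy-proof in dominant strategies, and exhaustive, meaning that every mutually acceptable pair left waiting is eventually proposed. If homes can report unacceptable children as acceptable, no such mechanism can guarantee more than two adoptions per period. With n homes, the worst-case delay is at least ⌊(n−1)/2⌋, and serving one home per period is optimal within a factor of about two for large n. If homes can only omit children, we construct a mechanism with delay O(n^{2/3}) for a fixed waiting cost and utility range. We also show that Home Endowed Deferred Acceptance can be manipulated when another home declines.* (JEL D47)

A clearinghouse is useful because it can make many placements at once. Highsmith (2024) develops a clearinghouse model for adoption from foster care in which children and homes arrive over time, homes report which children they would accept, and homes may decline offers. He proves that a weakly fair, strategy-proof mechanism must sometimes leave a mutually acceptable pair unmatched for a period. He conjectures that a weakly fair, patience-free, strategy-proof mechanism exists but would be seriously wasteful.

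We measure waste by *delay*, the longest time that a mutually acceptable pair is kept waiting when all offers are accepted. We ask how small the delay of a deterministic mechanism can be if it never gives up on a pair that it has not yet proposed. We call this requirement *exhaustiveness*.

Our main result concerns a matchmaker who cannot verify reports, so that a home may list a child it would refuse. With n homes, every weakly fair, strategy-proof, exhaustive mechanism can be held to 2t adoptions in the first t periods, for any t < n/2. Meanwhile n − 2t homes and n − 2t children, all mutually acceptable, have been waiting since the first period (Theorem 1). With 100 homes and monthly periods, 52 such children can still be waiting after two years.

The bound is tight up to a factor of about two in large markets. Dropping either weak fairness or exhaustiveness allows a delay that does not depend on n (Theorem 2).

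In Highsmith's formal model, the matchmaker learns a home's true utility for each child it lists, so homes can only omit children. This changes the answer. We construct a mechanism for that case with all of the properties above and delay O(n^{2/3}), holding the waiting cost and utility range fixed (Theorem 3). A new construction is needed even for strategy-proofness: contrary to Theorem 3 of that paper, Home Endowed Deferred Acceptance (HEDA) can be manipulated when another home declines (Proposition 1).

### Institutional Details

Two features of Highsmith's account motivate our assumptions. First, his proposed implementation asks homes about acceptability and predicts the intensity of their preferences from children's characteristics. Such a prediction cannot reveal that a home has listed a child it would refuse.

Second, the penalties he describes are temporary. One example is a thirty-day pause after a refusal in Pennsylvania. He also points out that weak non-wastefulness permits a mechanism to close the market after one refusal. Exhaustiveness rules this out, but places no bound on the length of a penalty.

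### Literature Contribution

The closest result is Proposition 4 of Highsmith (2024), which in our terms shows that zero delay is impossible. Its example relies on a home that prefers to wait for a better child. Our bound grows with the market and holds even if every home prefers any acceptable child today to any child tomorrow.

Our argument builds on the fact that Deferred Acceptance (DA) is *bossy*: an agent can change others' assignments without changing its own (Roth 1982). The three-home pattern we use appears as a priority cycle in Ergin (2002) and as an interrupter in Kesten (2010). Kojima (2010) shows that stability and non-bossiness are incompatible when both sides report preferences. Duque-Rosas, Pereyra and Torres-Martínez (2024) identify limits on DA's bossiness. We do not assume non-bossiness. We derive a form of it from the possibility of refusals, and we allow the mechanism to avoid conflicts by spreading offers over time.

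Incentive problems in multi-round assignment are studied by Dur and Kesten (2019) and Gajulapalli et al. (2019). Feldman et al. (2022) prove welfare lower bounds for truthful online matching with payments when agents foresee arrivals. Our concern is the number of periods that fair matching requires. Reports restricted to omissions are an instance of partial verification in the sense of Green and Laffont (1986).

### Paper Organization

Section I gives the model. Section II contains the counterexample, the lower bound, and benchmark mechanisms. Section III treats verified reports, and Section IV concludes. The longer proofs are in Appendix A.

## I. Model

We follow Highsmith (2024), with an open-ended horizon and two reporting regimes.

### I.A Primitives

There are n homes and finitely many children. Each arrives in some period t = 1, 2, … and stays until an adoption. Child c has utility $U_c(h)$ for home h and finds h acceptable if $U_c(h)\ge 0$. Home h has a value $V_h(c)\in[0,\bar V]$ for c and a private set $A_h$ of acceptable children. Rankings on both sides are strict.

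A home that arrives in period k and adopts $c\in A_h$ in period t receives $V_h(c)-(t-k)w$, where w > 0. Never adopting is worse than any such adoption. Adopting a child outside $A_h$ is worse still. Let

$$K=\lceil \bar V/w\rceil .$$

Adopting an acceptable child now is at least as good as any adoption K or more periods later.

### I.B Dynamic Matching

Each home submits a set $R_h$ of children. Under *unverified reports*, any set is allowed. Under *verified reports*, $R_h\subseteq A_h$. Each home also chooses actions $a_h^t\in\{0,1\}$, where 1 means that it accepts an offer received in period t.

In each period a deterministic mechanism offers a matching among the agents present. It offers c to h only if $c\in R_h$ and $U_c(h)\ge0$. It may use n, the utilities and values of agents who have arrived, and all past offers and responses. It learns whether $c\in R_h$ only once both c and h have arrived. The mechanisms we construct use values only for listed children.

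The *compliant run* of a report profile R is the run in which every home always accepts. A pair (c, h) is *open* if both are present, $c\in R_h$, $U_c(h)\ge0$, and h has never declined c.

### I.C Fairness, Incentives, and Delay

The following properties must hold for all reports and actions.

- **Weak fairness.** There is no open pair (c, h) such that h is offered a child it ranks below c, while c prefers h to her own offer. A child without an offer has utility zero.
- **Patience-freeness.** No offer to a home is worth more, net of waiting costs, than an earlier offer to that home.
- **Strategy-proofness.** Whatever the other homes' reports and actions, it is optimal for h to report $A_h$ and always accept.
- **Exhaustiveness.** No pair stays open forever.

The first three are Highsmith's, except that a home cannot claim justified envy over a child it has declined. This exception plays no part in our lower bound, which uses fairness only on compliant runs.

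The **delay** of a mechanism is the largest number of periods, on any compliant run, during which a pair is open and neither member receives an offer. Zero delay is Highsmith's weak non-wastefulness.

DA always means the home-proposing algorithm, which returns a stable matching (Gale and Shapley 1962). We use three standard facts.

- **(F1)** No home can obtain a better DA outcome by changing its list (Dubins and Freedman 1981; Roth 1982).
- **(F2)** All stable matchings match the same homes and children (McVitie and Wilson 1970).
- **(F3)** Under DA, adding a home makes the other homes weakly worse off and all children weakly better off. Adding a child makes all homes weakly better off (Crawford 1991).

A stable matching stays stable when an unmatched home is deleted. By (F2), that deletion does not change who is matched.

## II. Refusals and Strategic Incentives

We first show how a refusal turns bossiness into a profitable manipulation. We then bound the delay needed to prevent such manipulations.

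### II.A Manipulability

HEDA fixes decreasing disjoint intervals $E_0,E_1,\dots$. In period t it runs DA, allowing a home that arrived in period k to propose to a listed child c only if $V_h(c)-(t-k)w\in E_{t-k}$.

**Proposition 1.** *HEDA is not strategy-proof in general, even with verified reports and a finite horizon.*

*Proof.* Take two periods, w = 1, $E_0=[6,10]$ and $E_1=[0,5]$. Homes g, k, i and children x, y arrive in period 1, and all pairs are mutually acceptable. Values are:

| | x | y |
|---|---|---|
| g | 10 | 9 |
| k | 9 | 10 |
| i | 8 | 4 |

Child x ranks k above i above g. Child y ranks g above k above i. Suppose that g accepts and k declines.

If i is truthful, it proposes to x in period 1 and displaces g. Then g displaces k at y, and k displaces i at x. So g adopts y and k declines x. In period 2, the net value of x to i is 7, which is outside $E_1$. Home i never adopts.

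If i omits x, then g adopts x and k declines y. In period 2, the net value of y is $3\in E_1$ for i and $9\notin E_1$ for k. Home i adopts y and is strictly better off. ∎

Case 1 of the original proof asserts that a home unmatched under two reports cannot change the matching. Such a home cannot change *who* is matched. It can change which child is offered to a home that declines, and hence which child remains.

### II.B The Lower Bound

**Theorem 1.** *Suppose that reports are unverified. For every n, w and $\bar V$, there is a market with n homes, all arriving in period 1, with the following property. For every deterministic, weakly fair, strategy-proof, exhaustive mechanism and every integer t with 1 ≤ t < n/2, there are acceptable sets such that, when all homes report truthfully and accept:*

1. *at most 2t adoptions occur in periods 1, …, t; and*
2. *after period t, there remain n − 2t homes and n − 2t children who all arrived in period 1 and are all mutually acceptable.*

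*In particular, the delay is at least ⌊(n−1)/2⌋.*

*Proof.* See Appendix A. ∎

Consider a home that wants only a few children, all of whom are about to be placed elsewhere. It can pad its report at no cost, because it can decline unwanted offers. If padding redirects one of its desired children to a home that declines, exhaustiveness may later bring that child back to it. The mechanism must therefore prevent padding from redirecting the child. We use this restriction to turn three simultaneous placements into a violation of weak fairness.

A mechanism can escape by changing its schedule when reports change. The proof shows that each escape also makes it slow: altering at most two reports either blocks the third placement or postpones the earlier ones. Children who arrive over time let us repeat this argument in every period.

The theorem does not assume patience-freeness. Its proof also applies with a finite horizon T ≥ n, if exhaustiveness is read as saying that no pair present since period 1 is still open after period T.

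### II.C Benchmarks

Three elementary variants of serial dictatorship and batching show what the axioms contribute.

**Rotation.** Number the homes in order of arrival and let P = max{n, K}. In periods congruent to j modulo P, offer home j its favorite open child, if it has one.

**Batched Queue.** Keep the homes in a queue. New arrivals and homes that have just declined join the back. Every K periods, go through the queue and offer each home its favorite open child among those not yet offered in that period.

**Batched DA with Closure.** Every K periods, run DA on the open pairs. After the first refusal, make no further offers.

**Theorem 2.** *All three mechanisms are patience-free and strategy-proof under unverified reports. Moreover:*

1. *Rotation is weakly fair and exhaustive, with delay at most max{n, K} − 1.*
2. *Batched Queue is exhaustive, with delay at most K − 1.*
3. *Batched DA with Closure is weakly fair, with delay at most K − 1.*

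*Proof.* See Appendix A. ∎

**Corollary 1.** *Under unverified reports and for n ≥ K, the least worst-case delay of a deterministic, weakly fair, patience-free, strategy-proof, exhaustive mechanism lies between ⌊(n−1)/2⌋ and n − 1.*

*Proof.* Combine Theorem 1 with the first part of Theorem 2. ∎

The contrast is sharpest when $\bar V\le w$. Weak fairness and exhaustiveness are then each compatible with strategy-proofness and zero delay. Together they force a delay linear in n.

## III. Verified Reports

When homes can only omit children, the matchmaker can safely serve homes with long lists first. The remaining difficulty arises when many homes list the same waiting child but each prefers a newer arrival. Serving them one at a time could leave that child waiting for n rounds.

### III.A Stopped Deferred Acceptance

Fix a child f and homes $h_1,\dots,h_r$, each of which has an open pair with f.

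**Step 1:** For j = 1, 2, …, let $D_j$ be the DA matching for $h_1,\dots,h_j$ when each lists only its open children ranked above f.

**Step 2:** Stop at the first index $j^*$ for which some home is unmatched, or at $j^*=r$ if there is none.

**Step 3:** Offer $D_{j^*}$, and offer f to the unmatched home if there is one.

By (F3), adding a home never reduces the number of matched children, so at most one home is unmatched. Each of the first $j^*$ homes therefore receives an offer, and later homes play no role. Either f is offered or all r homes receive offers. Stability of $D_{j^*}$ makes the offers weakly fair.

A home can influence the stopping index, so the next lemma does not follow from (F1) alone.

**Lemma 1.** *None of the first $j^*$ homes can obtain a better offer by omitting children other than f.*

*Proof.* See Appendix A. ∎

### III.B Phased Deferred Acceptance

Let $b=\lceil n^{1/3}\rceil$. Order homes and children by arrival, with fixed tie-breaking. Divide the homes into ⌈n/b⌉ consecutive blocks of size at most b.

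Offers are made in *rounds*, one every K periods, and rounds are grouped into *cycles*. A pair is *old* if it has been open since the current cycle began and its home has never declined an offer. A home's *degree* is its current number of old pairs. Degrees cannot rise within a cycle.

**Step 1 (one round):** Take the first home that has previously declined and has an open pair, if there is one. Offer it its favorite open child.

**Step 2 (one round per block):** Run DA among the homes in the block with degree at least b, using all their open pairs.

**Step 3:** For ℓ = b − 1, …, 1, do the following.

- **Step 3a.** Compute DA on the old pairs of the homes with degree ℓ, and let W be the set of matched homes. Spend one round offering the DA matching for W on all their open pairs. If |W| ≥ b, repeat Step 3a.
- **Step 3b (b − 1 rounds).** In each round, let f be the first child in an old pair with a home of degree ℓ, if there is one. Run Stopped DA for f and the degree-ℓ homes that have an old pair with f.

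A new cycle begins after Step 3, and also after any round with a refusal. Rerunning DA without the unmatched homes, as in Step 3a, is an idea from Kesten (2010) and Tang and Yu (2014).

**Theorem 3.** *Under verified reports, Phased Deferred Acceptance is weakly fair, patience-free, strategy-proof and exhaustive. Its delay is at most $6K\lceil n^{1/3}\rceil^2$.*

*Proof.* See Appendix A. ∎

Until the round in which a truthful home would receive an offer, its omissions change nobody's offers. It therefore cannot influence which children are declined. This is the property that HEDA lacks.

## IV. Conclusion

With unverified reports, a deterministic clearinghouse that is weakly fair, strategy-proof and exhaustive is, in the worst case, at most about twice as fast as serving homes one at a time. Verification permits a polynomial improvement in the dependence on n. Giving up fairness or exhaustiveness removes that dependence.

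The lower bound is a worst-case statement, and it uses dominance against profiles in which many homes decline. It does not cover randomized mechanisms or mechanisms that permanently exclude a home after a refusal. We leave open the factor of two in Corollary 1, and whether delay must grow with n under verified reports.

## Appendix A: Proofs

### Proof of Theorem 1

**The market.** The n homes and n *core children* $y_1,\dots,y_n$ arrive in period 1. Every home ranks $y_1$ above $y_2$ above … above $y_n$.

For every home g and all t, m ∈ {1, …, n − 1}, an *extra child* z(t, g, m) arrives in period t. Home g ranks this child above $y_1$. Every other home ranks her between $y_m$ and $y_{m+1}$. She ranks g last.

Complete the rankings arbitrarily. Make all $U_c(h)$ positive, and choose all $V_h(c)$ in $(0,\min\{w,\bar V\})$. A home then strictly prefers an earlier acceptable adoption to any later one.

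Fix a mechanism as in the theorem. Write $Y_m=\{y_1,\dots,y_m\}$. Call a profile *admissible* if the core children in each report form a set $Y_m$, where m may depend on the home. Runs are compliant unless we say otherwise.

At an admissible profile, the core children adopted by any date form an initial segment. Indeed, a home offered $y_j$ also lists every earlier core child, so weak fairness requires each such child still present to receive an offer too.

Let $p_t(R)$ be the number of core children adopted by the end of period t, with $p_0(R)=0$.

**Lemma 2.** *Let R be admissible, let $Y_m\subseteq R_i$, and obtain R′ by replacing $R_i$ with $Y_m$. Suppose that, for some period s:*

1. *$p_s(R')\ge m$;*
2. *under R, home i receives no offer before s, and in period s it is offered neither $y_m$ nor a child it ranks higher; and*
3. *under R, child $y_m$ is present at the start of period s.*

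*Let G be the set of homes that adopt a child in $Y_m$ in period s under R′. Then, under R, a home in G adopts $y_m$ in period s.*

*Proof.* First, i does not adopt under R′. Otherwise it would obtain a child in $Y_m$ by period s. By condition 2, a home with true set $R_i$ would then gain by reporting $Y_m$.

Now let i's true set be $Y_m$. Let the other homes report as in R and act as follows. They accept before period s. In period s, only the members of G accept. After period s, they all decline.

If i is truthful and accepts, the offers through period s are those of the compliant run of R′. Other homes adopt all of $Y_m$, so i never adopts.

Suppose instead that i reports $R_i$, accepts before s, and declines from s onward. The offers through period s are those of the compliant run of R. If $y_m$ is not offered to a member of G in period s, she is never adopted. Home i also remains forever. Exhaustiveness then requires that $y_m$ be offered to i in some period s′ ≥ s.

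Change i's action in period s′ to acceptance. This does not affect the offers through s′, so i adopts $y_m$. That is a profitable deviation, a contradiction. ∎

**A potential.** Call a home *regular* if it reports exactly $Y_n$, and let e(R) count the homes that are not regular. Define

$$\kappa_t=\min_{R\text{ admissible}}\ \big[e(R)+p_t(R)\big].$$

We prove that $\kappa_t\le 2t$ whenever 2t < n.

This implies the theorem. Take a minimizing profile as the true profile. Every home that adopts by period t either is not regular or adopts a core child, so there are at most 2t adoptions. At least $n-e(R)-p_t(R)\ge n-2t$ regular homes remain, as do at least n − 2t core children.

Clearly $\kappa_0=0$. Fix t ≥ 1 with 2t < n, and assume $\kappa_{t-1}\le2t-2$.

**Choice of profile.** Choose an admissible R attaining $\kappa_{t-1}$. Among such profiles, first minimize $p_{t-1}(R)$, and then minimize the total number of listings of extra children. Put

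$$m=p_{t-1}(R)+1,\qquad y=y_m .$$

Then m + 1 ≤ 2t < n. The profile has two properties.

**(A)** *No report contains an extra child arriving in period t or later.*

Deleting such a listing leaves the earlier periods unchanged and does not increase e. It would therefore contradict the choice of R.

**(B)** *Suppose that home h lists y and is still present at the start of period t. Let R′ replace its report with $Y_m$. Then $p_{t-1}(R')=m-1$, and $R_h$ contains no extra child.*

We first show that $p_{t-1}(R')\le m-1$. This is immediate if t = 1. If t > 1 and the inequality fails, Lemma 2 with s = t − 1 says that y is adopted in period t − 1 under R. This contradicts the definition of m.

If $p_{t-1}(R')\le m-2$, then R′ also attains $\kappa_{t-1}$, because $e(R')\le e(R)+1$. It has a smaller $p_{t-1}$, contrary to the choice of R. Hence $p_{t-1}(R')=m-1$.

Finally, if $R_h$ contained an extra child, h would already count toward e(R). Then R′ would have no larger e, the same $p_{t-1}$, and fewer extra listings. This is again a contradiction, and (B) follows.

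**The inductive step.** Suppose for a contradiction that $\kappa_t\ge\kappa_{t-1}+3=e(R)+m+2$. If an admissible Q differs from R in at most d reports, then $e(Q)\le e(R)+d$. Hence

$$p_t(Q)\ge m+2-d. \tag{1}$$

By (1), some home g adopts y in period t under R. By (B), g lists only core children. Let z = z(t, g, m). By (A), nobody lists z in R.

Superscripts will name the homes that add z to their reports. Since z arrives in period t, these additions do not affect earlier periods.

*(i) The profile $R^g$.* Home g could obtain y in period t by omitting z. Strategy-proofness therefore gives it y or z in period t, since these are its only listed children still present who are at least as good as y. Nobody else lists z, so weak fairness requires that g receive z.

By (1), both y and $y_{m+1}$ are also adopted in period t. Call their adopters k and i, respectively. The homes g, k, i are distinct. Home i lists $Y_{m+1}$, so (B) applies to it.

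*(ii) Home i cannot change the adopter of y by adding z.* Let Q be either R or $R^g$. Obtain $Q^+$ by adding z to i's report, and obtain $Q^-$ by replacing i's report with $Y_m$.

By (B), $p_{t-1}(Q^-)=m-1$. By (1), $p_t(Q^-)\ge m$. Thus exactly one home adopts a child in $Y_m$ in period t under $Q^-$.

Under Q, home i does not receive y. It does not receive y in period t under $Q^+$ either, since a home with true set $R_i$ would then gain by adding z. In both profiles, every child that i lists and ranks above y is gone before period t.

Lemma 2 with s = t therefore applies to both Q and $Q^+$, with the same one-element set G. So y has the same adopter in both profiles. That is, in period t,

$$g\text{ adopts }y\text{ under }R^{i},\qquad k\text{ adopts }y\text{ under }R^{gi}.$$

*(iii) The profile $R^{gi}$.* By omitting z, home g would produce $R^i$ and obtain y in period t. It must therefore receive y or z in period t. Since k receives y, home g receives z.

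By omitting z, home i would produce $R^g$ and obtain $y_{m+1}$ in period t. It must therefore receive y, z or $y_{m+1}$ in period t. The first two are taken, so it receives $y_{m+1}$.

But i lists z and prefers z to $y_{m+1}$, while z prefers i to g. This violates weak fairness.

Hence $\kappa_t\le\kappa_{t-1}+2\le 2t$, completing the induction. Taking t = ⌊(n−1)/2⌋ gives the delay bound. ∎

### Proof of Theorem 2

In each mechanism, offers to a home are at least K periods apart. This gives patience-freeness. It also means that no later offer improves on an acceptable current offer.

Only open pairs are offered, and every offer closes its pair permanently. There are therefore finitely many offers. Rotation and Batched Queue keep making offers as long as a pair is open, so both are exhaustive.

**Rotation.** The only home served in a period receives its favorite open child, which is weakly fair. Each home has a turn every P periods, which gives the delay bound.

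Until h adopts, its report and actions do not affect any other home's offers. The set of children present at each of its turns is thus independent of its behavior. Truthful acceptance gives h the best mutually acceptable child at the first turn at which one is present. This is optimal.

**Batched Queue.** Each batch is a maximal matching of open pairs, which gives the delay bound.

Fix h. Call the homes ahead of h at its first batch *senior*, each until it receives an offer. A home that remains senior after a batch has no open pair with any child left unoffered at its turn. So a child who once passes all the seniors is never again offered to a senior. Until she passes them, she can be offered only to seniors.

By induction on batches, the seniors' offers do not depend on h's behavior. Neither does the set $S_r$ of children who first pass the seniors in batch r.

A truthful h adopts its favorite mutually acceptable child from the first $S_r$ that contains one, and does so in batch r. No deviation can obtain a child in $S_{r'}$ before batch r′. Truthful acceptance is therefore optimal.

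**Batched DA with Closure.** Stability gives weak fairness and the delay bound. Compare truthful acceptance by h with a deviation, at a batch that both runs reach with the same agents present.

If truth gives h an offer, (F1) shows that the deviation gives no better offer in this batch. Later batches cannot improve on it.

Suppose that truth gives h no offer. By (F1), any offer under the deviation is unacceptable. Accepting it is the worst outcome, and declining it closes the market.

If neither report gives h an offer, both matchings are stable in the market without h. By (F2), the same agents receive offers. Then either both runs close or both reach the next batch with the same agents. Induction on batches completes the proof. ∎

### Proof of Lemma 1

Suppose that a home h among the first $j^*$ obtains, by omitting children, a child a that it prefers to its truthful offer. Then h ranks a above f. Let j′ be the stopping index under the deviation.

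Write $D_j[L]$ for DA on the first j homes when h submits the list L. Write $D_j[a]$ when it lists only a.

By (F1), $D_{j'}$ gives h a child at least as good as a. If $j'\ge j^*$, then so does $D_{j^*}$ by (F3), a contradiction. Thus $j'<j^*$, and the deviating run stops because some home g ≠ h is unmatched.

The matching at that point remains stable when h lists only a. By (F2) and (F3),

$$g\text{ is unmatched in }D_j[a]\text{ for all }j\ge j'. \tag{2}$$

All homes are matched in $D_{j^*-1}$. By (F3), the others remain matched if h is removed. If h were unmatched in $D_{j^*-1}[a]$, that matching would be stable without h. It would then match g by (F2), contradicting (2). So h receives a in $D_{j^*-1}[a]$. By (F1), it receives a child at least as good as a in $D_{j^*-1}$.

Let L be h's true list, cut off just after a. The matching $D_{j^*-1}$ remains stable under L. By (F2) and (F3), $D_{j^*}[L]$ therefore matches at least $j^*-1$ homes.

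It does not match h. Otherwise (F1) would give h a truthful offer at least as good as a. So it matches every other home, including g. This matching remains stable when h shortens L to a alone. By (F2), g is matched in $D_{j^*}[a]$, contradicting (2). ∎

### Proof of Theorem 3

**(i) Weak fairness and patience-freeness.** Each round offers one home its favorite open child, runs DA on all open pairs of a set of homes, or runs Stopped DA. Each of these is weakly fair. Rounds are K periods apart, which gives patience-freeness.

**(ii) Progress within a cycle.** Consider a cycle in which nobody has yet declined.

In a round of Step 2, at most b homes participate and each has at least b open children. By stability, all receive offers. After Step 2, every degree is thus at most b − 1.

Suppose that every degree is at most ℓ when stage ℓ of Step 3 begins. No home can enter degree ℓ during this stage.

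In Step 3a, every home in W receives an offer. Deleting the unmatched homes leaves W fully matched, and adding the newer children keeps it so by (F3).

In the last round of Step 3a, |W| ≤ b − 1. Every degree-ℓ home remaining afterward was unmatched in that round's computation on old pairs. By stability, all of its old pairs involve the |W| children matched in that computation.

Each nonempty round of Step 3b either places one of these children or places every degree-ℓ home paired with her. After b − 1 rounds, no home has degree ℓ.

By induction, all degrees are at most ℓ throughout stage ℓ, and a cycle completed without refusals closes every old pair.

**(iii) Delay and exhaustiveness.** Step 3a has at most n/b rounds with |W| ≥ b in a cycle without refusals, since each places at least b homes. As $n\le b^3$, the number of rounds in such a cycle is at most

$$1+\lceil n/b\rceil+n/b+(b-1)+(b-1)^2\le 3b^2 .$$

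On a compliant run, every open pair is closed by the end of the next full cycle. The delay is therefore at most $6Kb^2$.

On any run there are finitely many offers, since each closes an open pair. Suppose that a pair stays open forever, and consider a cycle beginning after the last arrival and the last offer. If the pair's home has previously declined, Step 1 makes an offer. Otherwise the pair is old, and (ii) shows that the cycle closes it. Both cases are contradictions.

**(iv) Strategy-proofness.** Fix the other homes' reports and actions. Compare truthful acceptance by h with a report $R_h\subseteq A_h$ and arbitrary actions. Suppose that the runs agree up to some round, with no offer yet to h. We show two things.

- If h receives no offer in this round under truth, then the offers and the next step of the algorithm are the same in both runs.
- If h receives an offer under truth, it receives no better offer in this round under the deviation.

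These statements suffice, because later rounds are at least K periods away.

Step 1 does not use h's report. In Step 2, a home that does not participate under truth cannot participate by omitting children. If h does participate under truth, it receives an offer. The deviation then either excludes h or changes its list in the same DA problem, where (F1) applies.

Consider stage ℓ of Step 3. Let d and d′ be h's degrees under truth and under the deviation. Verification and (ii) give d′ ≤ d ≤ ℓ.

*Case 1: d < ℓ.* Home h plays no role in either run.

*Case 2: d′ < d = ℓ.* The deviation excludes h from this round. We need only check that nothing changes if h also has no offer under truth.

In Step 3a, having no offer means that h ∉ W. Deleting an unmatched home leaves W unchanged, and with it the offers and the decision to repeat.

In Step 3b, the first home paired with f receives an offer, so it is not h. The same f is therefore selected without h. Home h either has no old pair with f or comes after the stopping index, so the offers are unchanged.

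*Case 3: d′ = d = ℓ.* Home h has the same old pairs in both runs. Hence W is the same in Step 3a, and f and the ordered list of homes are the same in Step 3b.

If h has no offer under truth, its other listings are never consulted. If it has an offer, the deviation cannot improve on it, by (F1) in Step 3a and by Lemma 1 in Step 3b. ∎
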